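# A SHORT CONVERGENCE PROOF FOR NONMONOTONE MINIMIZATION OF QUADRATICS WITH SIMPLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The nonmonotone active set algorithm of Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos is considered for a possibly nonconvex quadratic on a compact box, under their assumption that an infinite run does not settle in one open face. Their convergence theorem states that the algorithm either stops at a stationary point or performs infinitely many leaving-face iterations, along which the projected gradient tends to zero and all limit points are stationary. A short, self-contained proof is given. One step of fixed length replaces the case analysis of the line search. An observation about a single coordinate replaces the appeal to semicontinuity, and it also yields finite termination in the nondegenerate case.

*Keywords:* quadratic programming, active set methods, nonmonotone methods, global convergence

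*MSC:* 65K10, 90C20

## 1. Introduction

Quadratic programs with bounds on the variables arise in contact mechanics and as subproblems in nonlinear optimization. One family of methods for solving them minimizes the objective within a face of the box, and leaves the face along the chopped gradient of Friedlander and Martínez [10] when that vector is a large enough part of the projected gradient. See [1], [8], [9], [11].

Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos [6] showed that such a method may increase the objective when it adds constraints, provided that a certain reference value is not exceeded. Their global convergence theorem [6, Theorem 2] rests on a three-case estimate for the leaving-face step, taken from [1], on an argument by contradiction along a subsequence, and on semicontinuity of the projected gradient. We know of no other proof for this algorithm.

The purpose of this paper is to prove the same theorem, under the same hypotheses, more simply. The chopped gradient moves only variables that lie at a bound, and each of them has a whole side of the box in front of it. Hence one steplength is feasible at all points of the box, and there is no need to find out where the line search ends. Limit points are then examined one coordinate at a time, which settles both stationarity and finite termination.

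The ingredients have precedents. Comparison with a fixed step along the chopped gradient is used by Dostál and Schöberl [9] for strictly convex problems with lower bounds only, where its feasibility is automatic. See also [8] and the proof of Theorem 3.8 in [7]. Monitoring a reference value that dominates the objective is the device of Zhang and Hager [12], and summing its decrements is standard [5]. A similar summation is used in [2] for a monotone active set method. Our coordinate argument is an elementary form, for boxes, of the identification results of Calamai and Moré [4] and Burke and Moré [3]. The contribution here is the uniform choice of steplength on a two-sided box and the resulting arrangement of the proof. No result from these papers is assumed.

In Section 2 we state the algorithm and give all the proofs. In Section 3 we compare them with those of [6]. Conclusions are drawn in Section 4.

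## 2. The nonmonotone algorithm

We study the problem

$$\text{minimize } f(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid l\leqslant x\leqslant u\}, \tag{1}$$

where $H$ is symmetric, possibly indefinite, and $l_i<u_i$ are finite for all $i$. We write $g=-\nabla f$ and $f_{\min}=\min_\Omega f$. The symbol $\|\cdot\|$ stands for the 2-norm.

The bounds active at $x\in\Omega$ are recorded in
$$I(x)=\{i\mid x_i=l_i\}\cup\{n+i\mid x_i=u_i\}.$$
The open face $F_I$ consists of the points of $\Omega$ with $I(x)=I$. Its closure $\overline F_I$ consists of those with $I(x)\supseteq I$, and its affine hull is denoted by $[F_I]$.

An index $i$ is *free* at $x$ if $l_i<x_i<u_i$. It is *blocked* at $x$ if

$$x_i=u_i\ \text{ and }\ g_i(x)>0,\qquad\text{or}\qquad x_i=l_i\ \text{ and }\ g_i(x)<0. \tag{2}$$

The *projected gradient* $g_P(x)$ is $g(x)$ with its blocked components replaced by zero. The *chopped gradient* $g_C(x)$ is $g_P(x)$ with its free components also replaced by zero. A point $x\in\Omega$ is *stationary* if $g_P(x)=0$. These definitions agree with those of [6], from which we take the following method.

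**Algorithm 2.1.** Choose $\eta\in(0,1)$, $\sigma\in(0,1]$, $x^0\in\Omega$ and $c_0\geqslant f(x^0)$. At iteration $k$, stop if $g_P(x^k)=0$. Otherwise put $I=I(x^k)$ and proceed as follows.

*Step 1:* If
$$\|g_C(x^k)\|>\eta\|g_P(x^k)\|, \tag{3}$$
let $x^{k+1}$ minimize $f$ over the points of $\Omega$ of the form $x^k+\lambda g_C(x^k)$, put
$$c_{k+1}=f(x^k)-\sigma\,[f(x^k)-f(x^{k+1})], \tag{4}$$
and end the iteration.

*Step 2:* If (3) fails, put $c_{k+1}=c_k$ and choose $z^k\in[F_I]$ with $f(z^k)<f(x^k)$. If $z^k\in F_I$, take $x^{k+1}=z^k$.

*Step 3:* If $z^k\notin F_I$, choose $x^{k+1}\in\overline F_I\setminus F_I$ with $f(x^{k+1})\leqslant c_k$.

We denote by $K_1$ the set of *leaving-face iterations*, that is, of the indices $k$ at which (3) holds. The procedure used within the faces is subject to the same hypothesis as in [6].

**Algorithmic assumption.** *For every iterate $x^k$, either some later iterate lies outside the open face containing $x^k$, or the algorithm stops in that face.*

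We first check that every iteration can be carried out and that the reference value dominates the objective. Only the latter fact enters the convergence estimate.

**Theorem 1.** *Algorithm 2.1 is well defined, and $f(x^k)\leqslant c_k$ at every iterate.*

*Proof.* We use induction on $k$. Let $f(x^k)\leqslant c_k$ and $g_P(x^k)\ne0$.

If (3) holds, the minimizer in Step 1 exists by compactness, and $f(x^{k+1})\leqslant f(x^k)$. Since $\sigma\leqslant1$, (4) gives $f(x^{k+1})\leqslant c_{k+1}$.

If (3) fails, then $g_C(x^k)\neq g_P(x^k)$, because $\eta<1$. So $g_i(x^k)\ne0$ for some free $i$, and a small change in that coordinate gives an admissible $z^k$. Whichever $z^k$ is chosen, Steps 2 and 3 accept only points with $f(x^{k+1})\leqslant c_k=c_{k+1}$.

It remains to find such a point when $z^k\notin F_I$. The line through $x^k$ and $z^k$ meets $F_I$ in an open segment with endpoints $p,q\in\overline F_I\setminus F_I$. Label them so that $p,x^k,q,z^k$ occur in this order, with $q=z^k$ allowed. On this line the quadratic $f$ is convex or concave. If it is convex, $f(q)\leqslant\max\{f(x^k),f(z^k)\}=f(x^k)$. If it is concave, $\min\{f(p),f(q)\}\leqslant f(x^k)$. Thus $p$ or $q$ is admissible at Step 3. $\square$

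The next lemma bounds the decrease at a leaving-face iteration. Since $g$ is bounded on $\Omega$, we can fix $t>0$ so small that

$$t\|H\|\leqslant1\qquad\text{and}\qquad t\,|g_i(x)|\leqslant u_i-l_i\quad\text{for all } x\in\Omega \text{ and all } i. \tag{5}$$

This number is used only in the analysis.

**Lemma 1.** *If $k\in K_1$, then $f(x^k)-f(x^{k+1})\geqslant\frac t2\|g_C(x^k)\|^2$.*

*Proof.* Put $d=g_C(x^k)$. Each nonzero $d_i$ equals $g_i(x^k)$ and points from one end of $[l_i,u_i]$ towards the other. Hence $g(x^k)^Td=\|d\|^2$ and, by (5), $x^k+td\in\Omega$. This point competes in the minimization at Step 1, so

$$f(x^{k+1})\leqslant f(x^k+td)=f(x^k)-t\|d\|^2+\frac{t^2}2d^THd\leqslant f(x^k)-\frac t2\|d\|^2.\qquad\square$$

We can now prove the main result, which is Theorem 2 of [6].

**Theorem 2.** *Let Algorithm 2.1 be applied to (1) under the Algorithmic assumption. Either it stops at a point with $g_P(x^k)=0$, or it generates an infinite sequence and $K_1$ is infinite. In the second case $\lim_{k\in K_1}\|g_P(x^k)\|=0$, and every limit point of $\{x^k\}_{k\in K_1}$ is stationary.*

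*Proof.* Suppose that the algorithm does not stop. For $k\notin K_1$ we have $I(x^{k+1})\supseteq I(x^k)$. If $K_1$ were finite, $I(x^k)$ would therefore be eventually constant, which the Algorithmic assumption forbids. So $K_1$ is infinite.

For $k\in K_1$, Theorem 1, (4), Lemma 1 and (3) give, in turn,

$$c_k-c_{k+1}\geqslant f(x^k)-c_{k+1}=\sigma[f(x^k)-f(x^{k+1})]\geqslant\frac{\sigma t}{2}\|g_C(x^k)\|^2\geqslant\frac{\sigma t\eta^2}2\|g_P(x^k)\|^2 .$$

For all other $k$ we have $c_{k+1}=c_k$, and always $c_k\geqslant f(x^k)\geqslant f_{\min}$. Summing over $k$, we obtain

$$\sum_{k\in K_1}\|g_P(x^k)\|^2\leqslant\frac{2(c_0-f_{\min})}{\sigma t\eta^2}. \tag{6}$$

In particular, $g_P(x^k)\to0$ along $K_1$.

Finally, let $x^k\to x^*$ along an infinite set $K\subseteq K_1$. Along $K$ we have $g_i(x^k)\to g_i(x^*)$ and $g_P(x^k)_i\to0$, and these two sequences differ only when $i$ is blocked. Therefore,

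$$g_i(x^*)\neq0\quad\Longrightarrow\quad i\text{ is blocked at }x^k\text{ for all large }k\in K. \tag{7}$$

Passing to the limit in (2) shows that every $i$ with $g_i(x^*)\ne0$ is also blocked at $x^*$. This means that $g_P(x^*)=0$. $\square$

A stationary point $x^*$ is *degenerate* if $x_i^*\in\{l_i,u_i\}$ and $g_i(x^*)=0$ for some $i$. The finite termination result [6, Theorem 3] can be read off from (7).

**Theorem 3.** *Under the hypotheses of Theorem 2, if the algorithm does not stop, then every limit point of $\{x^k\}_{k\in K_1}$ is a degenerate stationary point. Consequently, if no limit point of $\{x^k\}$ is a degenerate stationary point, the algorithm stops at a stationary point after finitely many iterations.*

*Proof.* Take $x^*$ and $K$ as in the previous proof. By (3), $g_C(x^k)\neq0$ for $k\in K$, so some index $i$ satisfies $g_C(x^k)_i\ne0$ for infinitely many $k\in K$. At these iterates $i$ is neither free nor blocked. The first property gives $x_i^*\in\{l_i,u_i\}$, and the second gives $g_i(x^*)=0$ by (7). The last assertion follows because an infinite sequence $\{x^k\}_{k\in K_1}$ has a limit point in the compact set $\Omega$. $\square$

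## 3. Comparison with the original proof

The argument that $K_1$ is infinite is the one given in [6], and the line argument in Theorem 1 is essentially theirs. The differences are listed in Table 1.

| Task | Proof in [6] | Present proof |
|---|---|---|
| Decrease at Step 1 | Three cases, by the sign of the curvature and the position of the line minimizer; details in [1] | One evaluation of $f$, with no cases |
| $g_P(x^k)\to0$ along $K_1$ | Contradiction along a further subsequence, using a minimum of two bounds | One inequality, summed |
| Stationarity of limit points | Lower semicontinuity, quoted | Implication (7), proved directly |
| Finite termination | Separate argument that selects a face and then a constraint | Implication (7) again |

Table 1. Structure of the two proofs.

The constant $t$ depends on the size of $g$ on $\Omega$, so Lemma 1 may be numerically weaker than Lemma 1 of [6]. That estimate, however, follows from the same computation. Let $L>0$ satisfy $L\geqslant\|H\|$, and let $\gamma=\min_i(u_i-l_i)$. The proof of Lemma 1 needs only $t\|H\|\leqslant 1$ and $t|d_i|\leqslant u_i-l_i$, so it remains valid with $t=\min\{\gamma/\|d\|,1/L\}$. Together with (3), this gives

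$$f(x^k)-f(x^{k+1})\geqslant\min\left\{\frac{\eta\gamma}2\|g_P(x^k)\|,\ \frac{\eta^2}{2L}\|g_P(x^k)\|^2\right\}\qquad(k\in K_1),$$

which is the bound stated in [6].

## 4. Conclusions

For a quadratic on a compact box, and under the original Algorithmic assumption, the convergence theory of [6] follows from three elementary facts. The reference value dominates the objective, a step of fixed length along the chopped gradient is always feasible, and a component of the projected gradient differs from that of the negative gradient only at a blocked index.

The proof also gives a bound on the work. By (6), for any $\varepsilon>0$, at most $2(c_0-f_{\min})/(\sigma t\eta^2\varepsilon^2)$ leaving-face iterations have $\|g_P(x^k)\|\geqslant\varepsilon$. As in [6], the limit statements concern the leaving-face iterations only.
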